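# Tomography of parametrized quantum states at additive cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known protocols learn the component of a parametrized quantum state along $s$ basis functions by running a state tomography at $s$ or more parameter values. We show that this product of costs can be replaced by a sum. Suppose that $a/\epsilon^2$ copies suffice to learn an $n$-qubit state to any accuracy $\epsilon$ on an arbitrary set of bounded observables. Then $\tilde O((na+s)/\epsilon^2)$ copies suffice for a parametrized state, in the induced $L^2$ semi-norm of Schreiber, Eisert and Meyer. The basis need not be bounded, and the error contains no $\ell^1$ sparsity defect. For an unknown support among $D$ functions, $s$ becomes $s\ln(eD/s)$, with no assumption on gaps between coefficients. For full tomography we obtain $\tilde O((4^n+s)/\epsilon^2)$ copies. For classical shadows, single-copy measurements give an additive bound without logarithmic losses. We also prove that both terms of the sum are necessary.

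---

Many experiments prepare a family of states $\rho(x)$, indexed by a time or a control parameter. Schreiber, Eisert and Meyer [1] formulated the task of learning such a family. For every observable $O$ in a set $\mathcal O$, the function $x\mapsto\operatorname{Tr}[O\rho(x)]$ is to be recovered in $L^2$.

Their main theorem concerns an orthonormal system of $D$ functions bounded by $K$ and a given support of size $s$. It starts from any tomographic procedure for $\mathcal O$ with sample complexity $T(\epsilon,\delta,n)$, and achieves error $\gamma_{\ell^2}+\Delta\gamma_{\ell^1}+\epsilon$ from

$$N=M\,T\Big(\frac{\epsilon}{\sqrt6},\frac{\delta}{2M},n\Big),\qquad M=O\Big(\frac{sK^2}{\Delta^2}\Big(\ln 2s\,\ln 2D+\ln\frac2\delta\Big)\Big)\tag{1}$$

copies. Here $\gamma_{\ell^2}$ and $\gamma_{\ell^1}$ measure the coefficients outside the support. The later protocol of Barreto and Lidar [2] for local Pauli observables has the same product form. Better restricted isometry bounds can reduce the logarithms in Eq. (1), but they cannot bring $M$ below $s$.

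In this work, we remove the product. If $T(\xi,1/3,n)\le a/\xi^2$ for all $\xi\le 1$, our main result (Theorem 7) achieves error $(\gamma_{\ell^2}^2+\epsilon^2)^{1/2}$ from

$$N=\tilde O\Big(\frac{na+s}{\epsilon^2}\,\ln\frac2\delta\Big)\tag{2}$$

copies, where $\tilde O$ hides only powers of $\ln(2n/\epsilon)$. The set $\mathcal O$ may be infinite, and the given procedure may use any measurement and any post-processing. The quantities $K$, $D$, $\Delta$ and $\gamma_{\ell^1}$ no longer appear. We also identify a near-optimal unknown support in every induced semi-norm, which settles the statistical side of a question raised in Ref. [1]. When $a/\epsilon^2$ is the optimal cost for a single state, Eq. (2) is tight at constant $\delta$, up to the logarithms and the factor $n$ in its first term.

The general theorem has three limitations. It is restricted to finite dimension. Its protocol uses a collective measurement that we do not know how to implement efficiently; the given procedure enters the analysis but is never run. Finally, because of the factor $n$, the copy count beats $sT$ only when $s/n$ and $a$ exceed the logarithmic factors. We remove the factor $n$ for full tomography. For classical shadows we remove it together with the logarithms and the collective measurement.

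We now describe the relation to earlier work. The figure of merit is a supremum over pairs of a test function and an observable. For Gaussian noise, such suprema are additive by Chevet's inequality [3]. The quantum difficulty is that all pairs must be estimated from the same copies. For $m$ observables, one could pass the $me^{O(s)}$ pairs to a shadow tomography algorithm. Even with bounded test functions, the published bounds then scale as $\epsilon^{-3}$ [4] or as $(s+\ln m)^2$ [5, 6], and they give no bound in terms of $T$.

From Refs. [5, 6] we take the strategy of applying pretty good measurements under a prior and then removing the prior by the minimax theorem, the latter step going back to Ref. [7]. Lemma 2 follows the information-theoretic argument in Appendix A of Ref. [4] and rests on the recoverability theory of Refs. [8, 9]. Our main technical step, Lemma 4, bounds the bias of a pretty good measurement using only the existence of a tomographic procedure. It is related in spirit to the chaining of mutual information in Ref. [10]. The single-copy result applies the estimator of Lugosi and Mendelson [11].

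Section I fixes the setting and Section II introduces the measurement. Section III proves the main theorem. Sections IV, V and VI treat unknown supports, single-copy measurements and lower bounds. Section VII gives examples, and Sections VIII and IX close the paper.

## I. Parametrized quantum states and tomographic procedures

Let $(\mathcal X,\mu)$ be a probability space. A *parametrized state* $\rho(\cdot)$ is a measurable map from $\mathcal X$ to the states of $n\ge1$ qubits. Let $\mathcal O$ be a set of Hermitian operators of operator norm at most one. Following Ref. [1], we put

$$\|Z\|_{\mathcal O}=\sup_{O\in\mathcal O}|\operatorname{Tr}[OZ]|,\qquad \|X(\cdot)\|_{\mathcal O,2}=\sup_{O\in\mathcal O}\|\operatorname{Tr}[OX(\cdot)]\|_2 ,$$

where $\|\cdot\|_2$ is the norm of $L^2(\mu)$. We call $\mathcal O'\subseteq\mathcal O$ *norming* if $\|Z\|_{\mathcal O}\le2\|Z\|_{\mathcal O'}$ for all Hermitian $Z$.

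A *tomographic procedure* uses $T(\epsilon,\delta,n)$ copies of an arbitrary state and, with probability at least $1-\delta$, estimates it to within $\epsilon$ in $\|\cdot\|_{\mathcal O}$. We write $T(\xi)=T(\xi,1/3,n)$ and

$$\bar T(\eta)=\sup_{\eta\le\xi\le1}(\xi/\eta)^2\,T(\xi).$$

If $T(\xi)\le a/\xi^2$ for all $\xi\le1$, then $\bar T(\eta)\le a/\eta^2$.

Let $\{\varphi_k\}$ be an orthonormal system in $L^2(\mu)$, possibly complex and unbounded. For a scalar or operator-valued function $X$ and a finite index set $S$, let

$$X_S=\sum_{k\in S}\varphi_k\int\varphi_k^*X\,d\mu .$$

The *sparsity defect* is $\gamma(S)=\|\rho-\rho_S\|_{\mathcal O,2}$. By Parseval's theorem, it is the smallest admissible $\gamma_{\ell^2}$ of Ref. [1].

We fix a finite family $\mathcal S$ of candidate supports of size $s\ge1$ and set

$$\kappa=s+\ln|\mathcal S| .$$

For a known support, $\kappa=s$. For an unknown support among $D$ functions, $\kappa\le 2s\ln(eD/s)$.

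### Test functions

A *test function* is a real function $u$ with $\|u\|_2\le1$. For a finite set $U$ of test functions, define

$$X[u]=\int uX\,d\mu,\qquad \|X\|_U=\max_{u\in U}\|X[u]\|_{\mathcal O}.$$

Writing $\|\cdot\|_1$ for the trace norm, the Cauchy–Schwarz inequality gives

$$\|X[u]\|_{\mathcal O}^2\le\|X[u]\|_1^2\le\int\|X(x)\|_1^2\,d\mu(x).\tag{3}$$

**Lemma 1 (Reduction to test functions).** *There is a set $U$ of at most $25^s|\mathcal S|$ test functions such that $\|X_S\|_{\mathcal O,2}\le2\|X\|_U$ for all $S\in\mathcal S$ and all square-integrable Hermitian $X(\cdot)$.*

*Proof.* For each $S$, the span of $\{\varphi_k\}_{k\in S}$ has real dimension $2s$, so its unit sphere has a $1/2$-net of size at most $5^{2s}$. Let $U$ consist of the real parts of all net points. The function $f=\operatorname{Tr}[OX(\cdot)]$ is real. If $f_S\ne0$, choose a net point $v$ within $1/2$ of $f_S/\|f_S\|_2$. Then

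$$\int(\operatorname{Re}v)f\,d\mu=\operatorname{Re}\langle v,f_S\rangle\ge\tfrac12\|f_S\|_2 .\qquad\square$$

It therefore suffices to learn $\rho(\cdot)$ in $\|\cdot\|_U$, where $\ln|U|=O(\kappa)$.

## II. The rotated pretty good measurement

In this section and through Lemma 5, $\mathcal X$ is finite, and the unknown state is $\rho_\theta(\cdot)$ with $\theta$ drawn from a known prior $\pi$ on a finite set $\Theta$. Lemma 6 removes both assumptions. Entropies are in nats.

Drawing $x\sim\mu$ and preparing $\rho_\theta(x)$ produces one *labelled copy*

$$\omega_\theta=\sum_x\mu(x)\,|x\rangle\langle x|\otimes\rho_\theta(x).$$

Let $W_t=\sum_\theta\pi(\theta)\omega_\theta^{\otimes t}$, and let $\nu(w)=\frac\pi2(\cosh\pi w+1)^{-1}$, an even probability density on $\mathbb R$. Define

$$E^{(t)}_\theta=\int dw\,\nu(w)\,W_t^{-(1-iw)/2}\,\pi(\theta)\omega_\theta^{\otimes t}\,W_t^{-(1+iw)/2},$$

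with powers taken on the support. These operators are positive and sum to the support projector of $W_t$. We complete them arbitrarily to a POVM.

The measurement $\mathcal M(\pi,b)$ takes $b$ labelled copies and draws $t$ uniformly from $\{0,\dots,b-1\}$. It applies $E^{(t)}$ to the first $t$ copies and reports only the outcome $\theta'$. The pair $(\theta,\theta')$ has the law

$$p(\theta,\theta')=\frac1b\sum_{t=0}^{b-1}\operatorname{Tr}\big[\pi(\theta)\omega_\theta^{\otimes t}E^{(t)}_{\theta'}\big].$$

By cyclicity of the trace and the substitution $w\to-w$, this law is *symmetric*. In particular, $\theta'$ has law $\pi$.

For a family $\tau=(\tau_\theta)$ of parametrized operators, put $(P\tau)_\theta=\mathbb E[\tau_{\theta'}\mid\theta]$. The *bias* of the measurement is

$$X_\theta=(P\rho)_\theta-\rho_\theta .$$

We use one result from quantum information theory. Let $\mathrm{KL}_{\mathbb M}$ be the measured relative entropy, the supremum over POVMs of the relative entropy between outcome distributions. Sutter, Berta and Tomamichel [9, Theorem 4.1] show that every finite-dimensional state $\Omega_{ACJ}$ satisfies

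$$I(A:J\mid C)\ge \mathrm{KL}_{\mathbb M}\big(\Omega_{ACJ}\,\big\|\,(\mathrm{id}_A\otimes\mathcal R)(\Omega_{AC})\big),\tag{4}$$

where

$$\mathcal R(Z)=\int dw\,\nu(w)\,\Omega_{CJ}^{\frac{1+iw}2}\Big(\Omega_C^{-\frac{1+iw}2}Z\,\Omega_C^{-\frac{1-iw}2}\otimes\mathbb I_J\Big)\Omega_{CJ}^{\frac{1-iw}2}.$$

**Lemma 2 (Coarse-grained bias).** *For every function $J=j(\theta)$, with Shannon entropy $H(J)$,*

$$\mathbb E\int\big\|\mathbb E[X_\theta(x)\mid J]\big\|_1^2\,d\mu(x)\le\frac{2H(J)}b .$$

*Proof.* Consider the state $\mathbb E[\,|j(\theta)\rangle\langle j(\theta)|\otimes\omega_\theta^{\otimes b}]$ on registers $J,C_1,\dots,C_b$. Since $J$ is classical, the chain rule gives

$$\sum_{t=0}^{b-1}I(C_{t+1}:J\mid C_1\cdots C_t)\le H(J).$$

Apply Eq. (4) with $A=C_{t+1}$ and $C=C_1\cdots C_t$. The map $\mathcal R$, followed by discarding $C$, is the measurement with elements $\sum_{\theta':\,j(\theta')=j}E^{(t)}_{\theta'}$. It therefore writes $j(\theta')$ into $J$.

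The measured relative entropy is convex and does not increase when a system is discarded. Averaging over $t$ yields $\mathrm{KL}_{\mathbb M}(\Gamma\|\Gamma')\le H(J)/b$, where

$$\Gamma=\mathbb E\big[|j(\theta)\rangle\langle j(\theta)|\otimes\omega_\theta\big],$$

$$\Gamma'=\mathbb E\big[|j(\theta')\rangle\langle j(\theta')|\otimes\omega_\theta\big]=\mathbb E\big[|j(\theta)\rangle\langle j(\theta)|\otimes\omega_{\theta'}\big].$$

The last equality uses symmetry.

In both states, the classical pair $(j,x)$ has the law $\mathbb P[J=j]\,\mu(x)$. Given this pair, the two $n$-qubit states differ by $\mathbb E[X_\theta(x)\mid J=j]$. Measure $(j,x)$, then measure in the eigenbasis of this difference. Pinsker's inequality, applied for each $(j,x)$, gives the claim. $\square$

The measurement does not depend on $j$, so we may apply Lemma 2 to many functions $j$ at once.

## III. Tomography at additive cost

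### Algorithm

> **Algorithm 1: Recovery under a prior**
>
> **Require:** prior $\pi_0$, block size $b$, number of rounds $L$.
>
> 1. For $r=1,\dots,L$, apply $\mathcal M(\pi_{r-1},b)$ to $b$ fresh labelled copies. Let $\pi_r$ be the posterior of $\theta$ given the first $r$ outcomes.
> 2. Draw $\hat\theta\sim\pi_L$.
>
> **Ensure:** $\rho_{\hat\theta}(\cdot)$.

### Error analysis

We first turn the tomographic procedure into a short description of traceless operators, and use that description to bound the bias. We then convert small bias into small error.

**Lemma 3 (Quantization).** *Let $0<\eta\le1$ and $R=\lceil\log_2(2/\eta)\rceil$. Let $\mathcal B$ be the set of traceless Hermitian operators of trace norm at most $2$. There is a map $Q$ on $\mathcal B$ with $\|Z-Q(Z)\|_{\mathcal O}\le\eta$ such that every finitely supported random $Z\in\mathcal B$ satisfies*

$$H(Q(Z))\le\ln(R+1)+3n\,\bar T(\eta/4)\;\mathbb E\|Z\|_1^2 .$$

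*Proof.* We begin with a dimension count in the manner of Ref. [12]. Suppose that the states $\tau_1,\dots,\tau_p$ are pairwise more than $2\xi$ apart in $\|\cdot\|_{\mathcal O}$. The tomographic procedure then gives a POVM $\{F_i\}$ on $T(\xi)$ copies that identifies each of them with probability at least $2/3$. Hence

$$\tfrac23p\le\sum_i\operatorname{Tr}\big[F_i\tau_i^{\otimes T(\xi)}\big]\le\sum_i\operatorname{Tr}F_i\le2^{nT(\xi)} .$$

Since $p$ and $T(\xi)$ are integers, $\ln p\le\frac32nT(\xi)$. A maximal such family is a $2\xi$-net of the state space.

Put $Q(Z)=0$ if $\|Z\|_1\le2^{1-R}$, and note that $2^{1-R}\le\eta$. Every other $Z\in\mathcal B$ lies in a shell $r<\|Z\|_1\le2r$ with $r\in\{1,\frac12,\dots,2^{1-R}\}$. The positive and negative parts of $Z$ have equal trace, at most $r$. Adding a common positive operator to both, we can write $Z=r(\tau-\tau')$ with states $\tau,\tau'$.

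Set $\xi=\eta/(4r)$, which lies in $[\eta/4,1/2]$. Define $Q(Z)$ by replacing $\tau$ and $\tau'$ with nearest points of the $2\xi$-net. The error is at most $4r\xi=\eta$. The logarithm of the number of values of $Q$ on this shell is at most

$$3nT(\xi)\le3n\bar T(\eta/4)\,r^2\le3n\bar T(\eta/4)\,\|Z\|_1^2 .$$

Conditioning on which of the $R+1$ regions contains $Z$ proves the entropy bound. $\square$

**Lemma 4 (Bound on the bias).** *Let $\eta$ and $R$ be as in Lemma 3, and put $h=\ln(|U|(R+1))$. If $b\ge24n\bar T(\eta/4)$, then for every prior*

$$\mathbb E\|X_\theta\|_U\le(2R+1)\eta+\sqrt{3h/b}.\tag{5}$$

*If $\mathcal O$ has a norming subset of size $m$, then for every prior and every $b$*

$$\mathbb E\|X_\theta\|_U\le2\sqrt{2\ln(2m|U|)/b}.\tag{6}$$

*Proof.* Let $u_\theta\in U$ attain the maximum in $\|X_\theta\|_U$, and put $Z_0=X_\theta[u_\theta]$. Each $X_\theta(x)$ is a difference of states, so $Z_0\in\mathcal B$ by Eq. (3). Define recursively

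$$J_{k+1}=\big(u_\theta,\,Q(Z_k)\big),\qquad Z_{k+1}=\mathbb E[Z_k\mid J_{k+1}].$$

All of these are functions of $\theta$, and $Z_k\in\mathcal B$ by convexity. Both $Z_k$ and $Z_{k+1}$ are within $\eta$ of $Q(Z_k)$, so

$$\|Z_k-Z_{k+1}\|_{\mathcal O}\le2\eta.\tag{7}$$

For $k\ge1$, the variable $J_k$ determines $u_\theta$ and $Z_k$, and therefore $J_{k+1}$. The tower property gives

$$Z_k=\mathbb E[Z_0\mid J_k]=\big(\mathbb E[X_\theta\mid J_k]\big)[u_\theta]\qquad(k\ge1).$$

Let $z_k=\mathbb E\|Z_k\|_1^2$. By Eq. (3), Lemma 2 and Lemma 3,

$$z_{k+1}\le\frac{2H(J_{k+1})}b\le\frac2b\Big(h+3n\bar T(\eta/4)\,z_k\Big)\le\frac{2h}b+\frac{z_k}4 .\tag{8}$$

Since $z_0\le4$, we get $z_R\le4^{1-R}+8h/(3b)\le\eta^2+3h/b$. Summing Eq. (7) over $k<R$ gives

$$\mathbb E\|X_\theta\|_U=\mathbb E\|Z_0\|_{\mathcal O}\le2R\eta+\sqrt{z_R},$$

which implies Eq. (5).

For Eq. (6), choose $O_\theta$ in the norming set and a sign $\sigma_\theta$ with $\|Z_0\|_{\mathcal O}\le2\sigma_\theta\operatorname{Tr}[O_\theta Z_0]$. With $J=(u_\theta,O_\theta,\sigma_\theta)$, this gives $\mathbb E\|Z_0\|_{\mathcal O}\le2\,\mathbb E\|\mathbb E[Z_0\mid J]\|_1$. Now apply Eq. (3) and Lemma 2. $\square$

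Additivity comes from Eq. (8), where the description lengths of the test function and of the operator are added.

A small bias does not by itself imply a small error. The next lemma closes this gap using the symmetry of the measurement.

**Lemma 5 (From bias to error).** *Suppose that $\mathcal M(\pi,b)$ satisfies $\mathbb E\|X_\theta\|_U\le\beta$ for every prior $\pi$ on $\Theta$. Then Algorithm 1 satisfies*

$$\mathbb E\|\rho_{\hat\theta}-\rho_\theta\|_U\le2L\beta+2\sqrt{2^{1-L}n}.$$

*Proof.* Let $Y_r$ denote the first $r$ outcomes. For a parametrized state $\tau$, let $\operatorname{Ent}(\tau)$ be the $\mu$-average of the von Neumann entropy of $\tau(x)$. This function is concave, with values in $[0,n]$.

For the analysis only, we construct parametrized states $\tau^{(r)}$, each a function of $(\theta,Y_r)$, such that

$$\mathbb E\|\tau^{(r)}-\rho_\theta\|_U\le r\beta,\qquad \chi_r:=\mathbb E\Big[\operatorname{Ent}\big(\mathbb E[\tau^{(r)}\mid Y_r]\big)-\operatorname{Ent}\big(\tau^{(r)}\big)\Big]\le2^{-r}n .\tag{9}$$

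Start with $\tau^{(0)}=\rho_\theta$. For the induction step, condition on $Y_r=y$, and write $\tau_\theta$ for the value of $\tau^{(r)}$ at $(\theta,y)$. Let $P$ be the operator of Section II for the current posterior, and let $\theta'$ be the next outcome. Expectations in this step are conditional on $y$.

Put $e_k=\mathbb E\operatorname{Ent}((P^k\tau)_\theta)$. Since $\theta$ and $\theta'$ have the same law, concavity gives

$$e_0\le e_1\le e_2\le\operatorname{Ent}(\mathbb E\tau_\theta).$$

Hence there is $k=k(y)\in\{0,1\}$ with

$$e_{k+1}-e_k\le\tfrac12\big(\operatorname{Ent}(\mathbb E\tau_\theta)-e_0\big).$$

Define $\tau^{(r+1)}=(P^k\tau)_\theta$. By symmetry, $\mathbb E[\tau^{(r+1)}\mid\theta']=(P^{k+1}\tau)_{\theta'}$. The contribution of $y$ to $\chi_{r+1}$ is therefore $e_{k+1}-e_k$, at most half its contribution to $\chi_r$.

If $k=0$, the distance to $\rho_\theta$ is unchanged. If $k=1$, convexity of the semi-norm gives

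$$\mathbb E\|(P\tau)_\theta-\rho_\theta\|_U\le\mathbb E\|(P(\tau-\rho))_\theta\|_U+\mathbb E\|X_\theta\|_U\le\mathbb E\|\tau_\theta-\rho_\theta\|_U+\beta .$$

Averaging over $y$ proves Eq. (9) for $r+1$.

Now let $\sigma=\mathbb E[\tau^{(L)}\mid Y_L]$. Then $\chi_L$ is the expected quantum relative entropy of $\tau^{(L)}(x)$ with respect to $\sigma(x)$, averaged over $x\sim\mu$. The quantum Pinsker inequality and Eq. (3) give $\mathbb E\|\tau^{(L)}-\sigma\|_U\le\sqrt{2\chi_L}$. Thus

$$\mathbb E\|\rho_\theta-\sigma\|_U\le L\beta+\sqrt{2^{1-L}n}.$$

The pair $(\hat\theta,Y_L)$ has the same law as $(\theta,Y_L)$, so the same bound holds for $\rho_{\hat\theta}$. The triangle inequality finishes the proof. $\square$

**Lemma 6 (Removing the prior).** *Let $U$ be a finite set of test functions on an arbitrary $(\mathcal X,\mu)$, and let $\zeta>0$. Suppose that $N_0$ labelled copies suffice to output $\hat\theta\in\Theta$ with $\mathbb E\|\rho_{\hat\theta}-\rho_\theta\|_{U'}\le\epsilon_0$, for every finite parameter space, every set $U'$ of at most $|U|$ test functions, and every prior on a finite family $\Theta$. Then there is a protocol with $N_0\lceil18\ln(1/\delta)\rceil$ labelled copies that, for every $\rho(\cdot)$, outputs a parametrized state $\hat\rho(\cdot)$ with*

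$$\mathbb P\big[\|\hat\rho-\rho\|_U\le9(\epsilon_0+3\zeta)\big]\ge1-\delta .$$

*Proof.* See Appendix A. $\square$

We can now prove the main result.

**Theorem 7 (Additive sample complexity bound).** *Let $\mathcal O$ be any set of $n$-qubit observables of operator norm at most one, with a tomographic procedure of sample complexity $T$. Let $\mathcal S$ be a finite family of supports of size $s$ in any orthonormal system, and let $\kappa=s+\ln|\mathcal S|$. For $\epsilon,\delta\in(0,1)$, put $\zeta=\epsilon/306$ and $L=\lceil\log_2(2n/\zeta^2)\rceil$. There is a protocol that uses*

$$N=O\left(\Big[nL\,\bar T\Big(\frac{\zeta}{4L^2}\Big)+\frac{L^3(\kappa+\ln L)}{\epsilon^2}\Big]\ln\frac2\delta\right)\tag{10}$$

*copies, prepared at parameters drawn independently from $\mu$. For every parametrized state, with probability at least $1-\delta$, its output satisfies*

$$\|\hat\rho_S-\rho_S\|_{\mathcal O,2}\le\epsilon\quad\text{and}\quad\|\rho-\hat\rho_S\|_{\mathcal O,2}\le\sqrt{\gamma(S)^2+\epsilon^2}\qquad\text{for all }S\in\mathcal S.\tag{11}$$

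*If $\mathcal O$ has a norming subset of size $m$, the same guarantee holds with*

$$N=O\Big(\frac{L^3(\kappa+\ln m)}{\epsilon^2}\ln\frac2\delta\Big).\tag{12}$$

*All implied constants are universal.*

*Proof.* Take $U$ from Lemma 1 and set $\eta=\zeta/L^2$. Since $L\ge4$ and $\log_2(2/\zeta)\le L$, we have

$$R=\lceil\log_2(2/\zeta)+2\log_2L\rceil\le2L .$$

Choose

$$b=\big\lceil24n\bar T(\eta/4)+3hL^2/\zeta^2\big\rceil,$$

where $h=O(\kappa+\ln L)$ is as in Lemma 4. By Eq. (5), the bias is at most $5L\eta+\zeta/L=6\zeta/L$ for every prior. With a norming subset, Eq. (6) gives the same bound for $b=\lceil L^2\ln(2m|U|)/\zeta^2\rceil$.

By Lemma 5, $N_0=Lb$ copies give expected error at most $12\zeta+2\zeta=14\zeta$. Lemma 6 then yields $\|\hat\rho-\rho\|_U\le153\zeta=\epsilon/2$ with probability at least $1-\delta$, using the stated number of copies.

Lemma 1 gives the first inequality in Eq. (11). The second follows because $\operatorname{Tr}[O(\rho-\rho_S)]$ and $\operatorname{Tr}[O(\rho_S-\hat\rho_S)]$ are orthogonal in $L^2(\mu)$ for each $O$. $\square$

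For $T(\xi)\le a/\xi^2$, the first term in the bracket of Eq. (10) is $O(L^5na/\epsilon^2)$, which gives Eq. (2). Every estimate supported on $S$ has error at least $\gamma(S)$, so that term in Eq. (11) is unavoidable.

### Few parameter values

The protocol draws a new parameter for each copy, but the saving in copies does not depend on this. Let $\mu_M$ be the empirical measure of the $M$ points in Eq. (1). The analysis of Ref. [1] provides an event of probability at least $1-\delta/2$ with two properties. First, $\|v\|_{L^2(\mu)}\le\sqrt2\,\|v\|_{L^2(\mu_M)}$ on the span of $\{\varphi_k\}_{k\in S}$. Second, the noiseless least-squares fit has error at most $\gamma_{\ell^2}+\Delta\gamma_{\ell^1}$.

That fit is the orthogonal projection onto the span in $L^2(\mu_M)$. Apply Theorem 7 to $\mu_M$ and a $\mu_M$-orthonormal basis of the span, with accuracy $\epsilon/\sqrt2$ and failure probability $\delta/2$. This recovers the guarantee of Ref. [1], on the same $M$ points, with the additive number of copies.

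## IV. Identification of a sparse support

Let $\mathcal S$ consist of all $s$-element subsets of $D$ indices. The procedure of Ref. [1] ranks coefficients by Hilbert–Schmidt norm and needs a gap between large and small ones. We instead choose

$$\hat S\in\operatorname*{argmin}_{S\in\mathcal S}G(S),\qquad G(S)=\max_{S'\in\mathcal S}\|\hat\rho_{S'\setminus S}\|_{\mathcal O,2}.$$

This step uses no further copies, although it may be computationally expensive.

**Theorem 8 (Unknown support).** *If Eq. (11) holds, then*

$$\|\rho-\hat\rho_{\hat S}\|_{\mathcal O,2}\le\sqrt2\,\min_{S\in\mathcal S}\gamma(S)+\sqrt5\,\epsilon .$$

*Proof.* Let $S$ attain the minimum, with value $\gamma$. By Parseval's theorem, the first inequality in Eq. (11) also holds for index sets of size less than $s$. By Bessel's inequality, $\|\rho_{S'\setminus S}\|_{\mathcal O,2}\le\gamma$ for every $S'$. Hence $G(\hat S)\le G(S)\le\gamma+\epsilon$, and so $\|\rho_{S\setminus\hat S}\|_{\mathcal O,2}\le\gamma+2\epsilon$.

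For $f=\operatorname{Tr}[O\rho(\cdot)]$ and $\hat f=\operatorname{Tr}[O\hat\rho(\cdot)]$, orthogonality gives

$$\|f-\hat f_{\hat S}\|_2^2=\|f-f_{S\cup\hat S}\|_2^2+\|f_{S\setminus\hat S}\|_2^2+\|f_{\hat S}-\hat f_{\hat S}\|_2^2\le\gamma^2+(\gamma+2\epsilon)^2+\epsilon^2 .$$

The right-hand side is the squared length of $(\gamma,\gamma,0)+(0,2\epsilon,\epsilon)$. The triangle inequality finishes the proof. $\square$

## V. Single-copy measurements

For classical shadows [13], one data set serves all test functions, and no collective measurement is needed. We combine Lemma 1 with the median-of-means estimator of Ref. [11].

**Theorem 9 (Additive bound for classical shadows).** *Let $\mathcal O'$ be a norming subset of size $m$, and let $V\ge1$. Suppose that a single-copy measurement of any state $\sigma$ yields a Hermitian snapshot $\hat\sigma$ with $\mathbb E\operatorname{Tr}[O\hat\sigma]=\operatorname{Tr}[O\sigma]$ and $\mathbb E(\operatorname{Tr}[O\hat\sigma])^2\le V$ for all $O\in\mathcal O'$. Then Eq. (11) can be achieved with probability at least $1-\delta$ from*

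$$N=O\Big(\frac V{\epsilon^2}\Big(\kappa+\ln\frac m\delta\Big)\Big)$$

*snapshots, taken at independent parameters $x\sim\mu$.*

*Proof.* Take $U$ from Lemma 1. For $u\in U$ and $O\in\mathcal O'$, the variable $u(x)\operatorname{Tr}[O\hat\sigma]$ has mean $\operatorname{Tr}[O\rho[u]]$ and second moment at most $V$.

Split the data into $\lceil8\ln(m|U|/\delta)\rceil$ groups of size $\lceil256V/\epsilon^2\rceil$. By Chebyshev's inequality, a group average errs by more than $\epsilon/8$ with probability at most $1/4$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the median of the group averages is within $\epsilon/8$ of the mean for all pairs $(u,O)$.

Output any square-integrable Hermitian $\hat\rho(\cdot)$ whose values $\operatorname{Tr}[O\hat\rho[u]]$ are within $\epsilon/8$ of all these medians. On the event above, $\rho$ itself qualifies, so a solution exists. Since $\mathcal O'$ is norming, $\|\hat\rho-\rho\|_U\le\epsilon/2$. Conclude as in Theorem 7. $\square$

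## VI. Lower bounds

Let $T^*(\epsilon)$ be the least value of $T(\epsilon)$ over all tomographic procedures for $\mathcal O$. The following bound allows adaptively chosen parameters and collective measurements.

**Theorem 10 (Both terms are necessary).** *There is a universal constant $c>0$ with the following property. Consider a real orthonormal system of $D$ functions that is bounded by $K$ and contains the constant function. Let $\mathcal O$ contain an observable with eigenvalues $+1$ and $-1$, and let $2\le s\le D$ and $\epsilon\le c/K$. Let $\mathcal S$ consist either of one support containing the constant function or of all supports of size $s$. Suppose that a protocol with $N$ copies achieves*

$$\|\rho-\hat\rho\|_{\mathcal O,2}\le2\min_{S\in\mathcal S}\gamma(S)+\epsilon$$

*with probability at least $9/10$ for every parametrized state. Then*

$$N\ge c\Big(T^*(\epsilon)+\frac{\kappa}{K^2\epsilon^2}\Big).$$

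*Proof.* See Appendix B. $\square$

## VII. Applications

We take $\delta$ constant and the support known. For an unknown support, replace $s$ by $s\ln(eD/s)$ in our bounds and use Theorem 8.

### Full tomography

Let $\mathcal O$ be the unit ball of the operator norm. A $1/2$-net of this ball is norming and can be chosen with at most $5^{4^n}$ points. Equation (12) gives

$$N=O\big(L^3(4^n+s)/\epsilon^2\big).$$

Since $T^*(\epsilon)=\Theta(4^n/\epsilon^2)$ for small $\epsilon$ [14, 15], Eq. (1) needs $\Omega(s4^n/\epsilon^2)$ copies. By Theorem 10, our bound is optimal up to the factor $L^3$, for instance in the real Fourier and Chebyshev systems. Up to this factor, a family with $4^n$ Fourier modes costs no more than one state.

### Observables of bounded Hilbert–Schmidt norm

Let $\mathcal O$ be the Hilbert–Schmidt unit ball. It is a Euclidean ball of dimension $4^n$, so a norming subset has $\ln m=\Omega(4^n)$, and Eq. (12) is no better than for full tomography. However, $T(\xi)=O(2^n/\xi^2)$ [14], and the general bound (10) gives

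$$N=O\big((L^5n2^n+L^3s)/\epsilon^2\big).$$

With the same procedure, Eq. (1) gives order $s2^n/\epsilon^2$ times logarithms.

### Local observables

The NMR example of Ref. [1] uses all $\ell$-local observables of operator norm at most one. Taking a net on each set of $\ell$ qubits gives a norming subset with $\ln m\le4^\ell\ln5+\ell\ln n$. Local Clifford shadows have $V\le4^\ell$ [13, Proposition S3]. For constant $\ell$, Theorem 9 gives

$$N=O\big((s+\ln n)/\epsilon^2\big)$$

using only single-qubit measurements. For constant $K$ and $\Delta$, Eq. (1) gives order $s\ln s\,\ln D\,\ln(nM)/\epsilon^2$.

## VIII. Future directions

The factor $n$ in Eq. (10) comes from the dimension count in Lemma 3. We do not know whether it can be removed for every $\mathcal O$, or whether an additive bound holds for arbitrary procedures in infinite dimension. It also remains open to implement the collective measurement efficiently, and to determine when parametrized channels admit an additive bound.

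## IX. Conclusions

Up to factors polylogarithmic in the Hilbert space dimension and the inverse accuracy, learning a parametrized state costs one state tomography plus one scalar regression. This holds for every set of bounded observables with the usual $\epsilon^{-2}$ rate and for every orthonormal system. The product in earlier bounds arises from estimating the state accurately at each sampled parameter, which the induced $L^2$ semi-norm does not require.

## Appendix A: Proof of Lemma 6

*Finite parameter space.* Approximate each $u\in U$ by a simple function within $\zeta/2$ in $L^1(\mu)$. Take a finite partition of $\mathcal X$ on which all these simple functions are constant, ignoring null cells. Let a bar denote averaging over cells. Averaging contracts $L^1$ and $L^2$, so $\bar u$ is a test function and $\int|u-\bar u|\,d\mu\le\zeta$.

Since $\bar\rho[u]=\rho[\bar u]$, we have $\|\rho-\bar\rho\|_U\le\zeta$. Operators that are constant on cells satisfy $X[u]=X[\bar u]$. Keeping only the cell of $x$ turns a labelled copy of $\rho$ into a labelled copy of $\bar\rho$. We may thus use the cells as the parameter space, with $U'=\{\bar u:u\in U\}$.

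*Minimax.* By compactness, there is a finite family $\{\rho_\theta\}_{\theta\in\Theta}$ of parametrized states on the cells that approximates every such state to within $\zeta/N_0$ in trace norm on each cell. The POVMs on $N_0$ labelled copies with outcomes in $\Theta$ form a compact convex set. The expected error is bilinear in the POVM and the prior. By the hypothesis and the minimax theorem, a single POVM has expected error at most $\epsilon_0$ for every $\theta$.

Given $\rho$, choose $\rho_\theta$ approximating $\bar\rho$. Their $N_0$-copy states differ by at most $\zeta$ in trace norm. The loss $\|\rho_{\hat\theta}-\rho_\theta\|_U$ lies in $[0,2]$, so its expectation under $\bar\rho$ is at most $\epsilon_0+\zeta$. Since $\|\rho_\theta-\rho\|_U\le2\zeta$, we obtain

$$\mathbb E\|\rho_{\hat\theta}-\rho\|_U\le\epsilon_1:=\epsilon_0+3\zeta .$$

*Confidence.* We use the standard selection rule of Ref. [16]. By Markov's inequality, one run is within $3\epsilon_1$ of $\rho$ with probability at least $2/3$. Repeat it $\lceil18\ln(1/\delta)\rceil$ times. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of the outputs are within $3\epsilon_1$ of $\rho$.

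Select an output that is within $6\epsilon_1$ of more than half of the outputs. On this event one exists. The two majorities intersect, so the selected output is within $9\epsilon_1$ of $\rho$. $\square$

## Appendix B: Proof of Theorem 10

If $\rho(x)=\rho$ is constant, then $\min_S\gamma(S)=0$. Moreover, $\|\rho-\int\hat\rho\,d\mu\|_{\mathcal O}\le\|\rho-\hat\rho\|_{\mathcal O,2}$. The protocol is therefore a tomographic procedure, and $N\ge T^*(\epsilon)$. It remains to show $N=\Omega(\kappa/(K^2\epsilon^2))$, which we do by a blockwise version of Assouad's method.

*Hard instances.* Put $s'=s-1$ and form $s'$ disjoint blocks of $q$ nonconstant basis functions. For a known support, take $q=1$ and use its elements. Otherwise take $q=\lfloor(D-1)/s'\rfloor$. In both cases $s'\ln(2q)=\Omega(\kappa)$.

Independently for each block $i$, draw a uniform pair $\theta_i=(k_i,\sigma_i)$ of an index in the block and a sign. With $\lambda=40\epsilon$, let

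$$g_\theta=\frac{\lambda}{\sqrt{s'}}\sum_{i=1}^{s'}\sigma_i\varphi_{k_i},$$

and let $f_\theta$ be $g_\theta$ clipped to $[-\frac12,\frac12]$. Let $|\pm\rangle$ be unit eigenvectors, with eigenvalues $\pm1$, of the given observable $O$. Set

$$\rho_\theta(x)=\frac{1+f_\theta(x)}2\,|+\rangle\langle+|\;+\;\frac{1-f_\theta(x)}2\,|-\rangle\langle-| .$$

Every observable in $\mathcal O$ has an expectation value of the form $c_0+c_1f_\theta$ with $|c_1|\le1$. Hence $\min_S\gamma(S)\le\|f_\theta-g_\theta\|_2$.

Pointwise, $|f_\theta-g_\theta|\le g_\theta^2/2$. The fourth moment of a sum with random signs gives

$$\mathbb E\|f_\theta-g_\theta\|_2^2\le\frac34\lambda^4\,\mathbb E\int\Big(\frac1{s'}\sum_i\varphi_{k_i}^2\Big)^2d\mu\le\frac34\lambda^4K^2 .$$

For small enough $c$, Markov's inequality gives $\|f_\theta-g_\theta\|_2\le\epsilon$ with probability at least $19/20$.

*Decoding.* With probability at least $17/20$, the function $\hat f=\operatorname{Tr}[O\hat\rho(\cdot)]$ therefore satisfies $\|\hat f-g_\theta\|_2\le4\epsilon$. Let $g_{\hat\theta}$ be a closest function to $\hat f$ among all the $g_\theta$. On this event, $\|g_{\hat\theta}-g_\theta\|_2\le8\epsilon=\lambda/5$.

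Each wrongly decoded block contributes at least $2\lambda^2/s'$ to the squared distance, so at most $s'/50$ blocks are wrong. Consequently some block $i$ satisfies

$$\mathbb P[\hat\theta_i=\theta_i]\ge\tfrac{17}{20}\cdot\tfrac{49}{50}>\tfrac34 .$$

*Information bound.* Compare this with the experiment in which term $i$ is deleted from $g_\theta$ before clipping. There the data are independent of $\theta_i$, so $\hat\theta_i=\theta_i$ has probability $1/(2q)$.

In either experiment, a copy can be generated by drawing a sign and preparing the corresponding eigenvector. At every $x$, the two means of this sign lie in $[-\frac12,\frac12]$ and differ by at most $\lambda K/\sqrt{s'}$. Bounding relative entropy by the $\chi^2$ divergence, each sign contributes at most $4\lambda^2K^2/(3s')$.

Given the signs drawn so far, all actions and outcomes of the protocol have the same conditional laws in both experiments. The chain rule and data processing give

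$$\frac{4N\lambda^2K^2}{3s'}\ge\mathrm{kl}\Big(\frac34\,\Big\|\,\frac1{2q}\Big)\ge\frac16\ln(2q),$$

where $\mathrm{kl}$ is the binary relative entropy. For $q=1$, the last step follows from $\mathrm{kl}(\frac34\|\frac12)>0.13$. For $q\ge2$, it follows from $\mathrm{kl}(\frac34\|\frac1{2q})\ge\frac34\ln(2q)-0.57$.

Thus $N\ge s'\ln(2q)/(8\lambda^2K^2)$. Averaging this bound with $N\ge T^*(\epsilon)$ proves the theorem. $\square$
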